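# The Optimal Memory Length of a Non-Monotone Frank-Wolfe Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the complexity of the Frank-Wolfe method on a polytope depends on the memory $m$ of a non-monotone Armijo line search. The setting is the classical one in which the monotone method zigzags towards a solution on the boundary. If $m$ is below a constant multiple of $\log(1/\varepsilon)$, accuracy $\varepsilon$ requires $\Theta(1/(m\varepsilon))$ iterations. If $m$ is above a larger multiple and strict complementarity holds, the number drops to $\Theta(m\log(1/\varepsilon))$. The best memory is thus logarithmic, and it gives $\Theta(\log^2(1/\varepsilon))$ iterations without any away-steps. Without strict complementarity we prove the bound $O(m\log(1/\varepsilon)+1/(m\varepsilon))$ and show that it is tight. The results apply to the method of Buchheim, De Santis, Rinaldi and Trieu for mean-risk optimization.

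## 1 Introduction

This paper deals with problems of the form
$$\min\ f(x)\quad\text{s.t. } x\in P,\tag{1}$$
where $P\subset\mathbb R^n$ is a polytope and $f$ is convex. The motivating example is the mean-risk problem
$$\min\ h\big(\sqrt{x^\top Qx}\big)-\mu^\top x\quad\text{s.t. } x\in S=\{x\ge0:\mathbf 1^\top x\le1\},\tag{2}$$
with $Q\succ0$ and a convex non-decreasing risk-weighting function $h$. Buchheim, De Santis, Rinaldi and Trieu [4] solve such relaxations within a branch-and-bound scheme by a variant of the Frank-Wolfe method [8], called NM-MFW. Its line search is non-monotone in the sense of Grippo, Lampariello and Lucidi [10]: a trial point is compared with the worst of the last $m$ iterates. They prove convergence, without a rate, and report that $m=2$ generally gives better running times than $m=1$. It is natural to ask what the memory gains, and how long it should be.

For exact line searches, Canon and Cullum [5] and Wolfe [18] showed that iterates approaching a non-vertex boundary solution from outside its face have error at least $k^{-1-\theta}$ infinitely often, for every $\theta>0$; see also [3]. Away-steps restore linear convergence [12, 15]. If the classical direction is kept, the best rate known to us in this setting is $O(k^{-2})$. It was obtained for prescribed stepsizes of order $1/k$, under strict complementarity, in [1, 16, 17]. Harks [13] recently proved the corresponding distance bound $O(k^{-1})$ without strict complementarity, and showed that it is optimal among prescribed vanishing stepsizes. The rate analyses of non-monotone line searches that we know, such as [6, 7, 9], recover the order of the monotone method and show no gain from memory.

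### 1.1 Our contribution

Let $N_m(\varepsilon)$ be the first iteration at which the last $m$ iterates are all $\varepsilon$-optimal. All later iterates are then $\varepsilon$-optimal too. We consider the classical Frank-Wolfe direction with the line search of [4], backtracking from the unit stepsize. Under the assumptions of Section 2, we prove the following, with constants independent of $m$ and $\varepsilon$.

| Memory | Strict complementarity | $N_m(\varepsilon)$ |
|---|---|---|
| any $m$ | not needed | $O\big(m\log\frac1\varepsilon+\frac1{m\varepsilon}\big)$ |
| $m\le c\log\frac1\varepsilon$ | not needed | $\Theta\big(\frac1{m\varepsilon}\big)$ |
| $m\ge C\log\frac1\varepsilon$ | needed | $\Theta\big(m\log\frac1\varepsilon\big)$ |

A short memory thus accelerates the method by a factor of exact order $m$. Under strict complementarity, a logarithmic memory reduces the complexity to $\log^2(1/\varepsilon)$, compared with $\varepsilon^{-1/2}$ for the prescribed stepsizes above. The first bound is attained by a planar instance without strict complementarity. We also show that the safeguarded away-steps of NM-MFW do not remove the lower bound of order $1/(mk)$ on the error.

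Two ingredients come from earlier work. The weight outside the optimal face decays like $\prod_k(1-\alpha_k)$, a fact that underlies [5, 18] and [1, 13, 16]. Our curvature assumption is the analogue of the one in [13]. Moreover, Lemma 5 plays the role that perceptron cycling theorems [2] play in [13], although we do not use such a theorem.

### 1.2 Organization of the paper

Section 2 states the method and its basic properties. Section 3 contains the complexity bounds, and Section 4 applies them to Problem (2) and NM-MFW. Section 5 concludes. The longer proofs are collected in the Appendix.

## 2 The Frank-Wolfe method with a non-monotone line search of memory $m$

Let $V$ be the vertex set of $P$, and write $f_k=f(x^k)$. Fix an integer $m\ge1$ and parameters $\delta,\gamma_1\in(0,1)$ and $\gamma_2>0$.

> **Algorithm 1 (NM-FW)**
>
> Choose $x^0\in P$. For $k=0,1,\dots$:
>
> 1. Choose $v^k\in\arg\min_{v\in V}\nabla f(x^k)^\top v$. Set $d^k=v^k-x^k$ and $g_k=-\nabla f(x^k)^\top d^k$. If $g_k=0$, stop.
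> 2. Set $\bar f_k=\max\{f_j:\max\{0,k-m+1\}\le j\le k\}$.
> 3. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
> $$f(x^k+\alpha d^k)\le\bar f_k-\gamma_1\alpha g_k-\gamma_2\alpha^2\|d^k\|^2.\tag{3}$$
> 4. Set $x^{k+1}=x^k+\alpha_kd^k$.

Test (3) is the one used in [4], following [11], with $m=p_{nm}+1$ in the notation of [4]. The reference values $\bar f_k$ are non-increasing, so all iterates lie in $\mathcal L=\{x\in P:f(x)\le f(x^0)\}$. The algorithm can only stop at an optimal solution, and we consider runs that do not stop.

Let $x^\star$ be an optimal solution. Let $F$ be the smallest face of $P$ containing $x^\star$, and let $G\supseteq F$ be the face on which $\nabla f(x^\star)^\top x$ is minimal. *Strict complementarity* means $F=G$. We set
$$K=\operatorname{cone}(G-x^\star),\qquad W=\operatorname{span}K.$$

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and has a locally Lipschitz gradient on an open set containing $\mathcal L$. The point $x^\star$ is not a vertex. For some $\sigma>0$ and all $x,y$ near $x^\star$ with $y-x\in W$,
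$$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac\sigma2\|y-x\|^2.\tag{4}$$

Assumption 1 is in force throughout. The next assumption describes the zigzagging setting and is used only where stated.

**Assumption 2.** We have $x^0\notin F$, and $f(x^0)<f(v)$ for every vertex $v$ of $F$.

Except in Section 4, we normalize $f(x^\star)=0$, so that
$$N_m(\varepsilon)=\min\{k:\bar f_k\le\varepsilon\}.$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $P,f,x^0,\delta,\gamma_1,\gamma_2$, and never on $m$, $k$, $\varepsilon$ or the breaking of ties. The same holds for the threshold implicit in "small $\varepsilon$". We write $a\asymp b$ for $cb\le a\le Cb$.

Finally, fix an affine function $\ell$ with $\ell=0$ on $F$ and $\ell\ge1$ on $V\setminus F$, and write $\ell_k=\ell(x^k)$. Note that $\ell>0$ on $P\setminus F$.

**Lemma 1.**

(a) $f(y)\le f(x)+\nabla f(x)^\top(y-x)+C\|y-x\|^2$ for $x\in\mathcal L$ and $y\in P$.

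(b) $\|x-x^\star\|^2\le Cf(x)$, and hence $\ell(x)^2\le Cf(x)$, for $x\in P$.

(c) $\|x-y\|^2\le C\big(f(x)-f(y)-\nabla f(y)^\top(x-y)\big)+C\operatorname{dist}(x-y,W)^2$ for $x,y$ near $x^\star$.

*Proof.* The gradient is Lipschitz on some closed $r$-neighborhood of the compact set $\mathcal L$. This gives (a) for $\|y-x\|\le r$, and boundedness gives it otherwise.

For $y\in G$, convexity and (4) yield $f(y)\ge c\|y-x^\star\|^2$. A point $x\in P\setminus G$ can be written as $(1-\lambda)y+\lambda z$ with $y\in G$, $z\in\operatorname{conv}(V\setminus G)$ and $\lambda\in(0,1]$. Then $f(x)\ge\nabla f(x^\star)^\top(x-x^\star)\ge c\lambda$. Since $f$ is Lipschitz on $P$,
$$\|x-x^\star\|^2\le Cf(y)+C\lambda^2\le Cf(x)+C\lambda\le Cf(x),$$
which is (b).

For (c), write $x-y=w+z$ with $w\in W$ and $z\perp W$. By convexity and (4),
$$f(x)\ge f(y+w)+\nabla f(y+w)^\top z\ge f(y)+\nabla f(y)^\top(x-y)+\tfrac\sigma2\|w\|^2-C\|w\|\|z\|,$$
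and Young's inequality gives the claim. ∎

### 2.1 Splitting the error

We write $f=\phi+E$, where
$$\phi(x)=\inf_{u\in K}f(x+u).$$
Thus $E$ is the part of the error that can be removed by moving along $K$. Since $K\perp\nabla f(x^\star)$, we have $\phi(x)\ge\nabla f(x^\star)^\top(x-x^\star)$. Hence $\phi$ is finite and convex, and $0\le\phi\le f$ on $P$. As $x^\star$ lies in the relative interior of $F$,
$$\pm(z-x^\star)\in K\quad\text{for all }z\in F.\tag{5}$$

Our lower bounds also cover certain away-steps. A direction $d$ is called *admissible* at $x$ in two cases:

- it is a toward-direction $v-x$, with $v$ chosen as in Step 1;
- it equals $x-z$ for a vertex $z$ of $F$, and $\nabla f(x)^\top d\le\nabla f(x)^\top(v-x)$.

**Lemma 2.** There is $\varepsilon_0\in(0,\min\{1,f(x^0)\})$ such that the following holds for all $x\in P$ with $f(x)\le\varepsilon_0$.

(a) Every vertex $v$ chosen in Step 1 lies in $G$, and every admissible $d$ satisfies $\|d\|\ge c$.

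(b) The infimum $\phi(x)$ is attained at a point $y=x+u\in P$ with $u\in K$ and $\|u\|\le C\sqrt{E(x)}$. The vector $q=\nabla f(y)$ satisfies $q^\top u=0$ and $q^\top w\ge0$ for all $w\in K$, and it is a subgradient of $\phi$ at $x$.

(c) For admissible $d$ and $\alpha\ge0$,
$$-\nabla f(x)^\top d\asymp\sqrt{E(x)}+\phi(x),\qquad\phi(x+\alpha d)\ge(1-C\alpha)\phi(x).$$

(d) For a toward-direction $d=v-x$ and $\alpha\in[0,1]$,
$$\phi(x+\alpha d)\le(1-\alpha)\phi(x)+\begin{cases}0&\text{if }v\in F,\\ C\alpha\big(\sqrt{E(x)}+\alpha\big)&\text{otherwise.}\end{cases}$$

The proof is given in the Appendix.

### 2.2 Size of the accepted steps

We write $\phi_k=\phi(x^k)$, $E_k=E(x^k)$, and
$$s_k=\bar f_k-f_k,\qquad R_k=\sqrt{\bar f_k-\phi_k}=\sqrt{s_k+E_k}.$$
An iteration $x^{k+1}=x^k+\alpha_kd^k\in P$ with $\alpha_k>0$, not necessarily produced by NM-FW, is called *admissible* if $\bar f_k\le\varepsilon_0$, the direction $d^k$ is admissible, $g_k=-\nabla f(x^k)^\top d^k>0$, and
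$$f_{k+1}\le\bar f_k-\gamma_2\alpha_k^2\|d^k\|^2.$$
Every iteration of NM-FW with $\bar f_k\le\varepsilon_0$ is admissible.

**Lemma 3.**

(a) NM-FW satisfies $\alpha_k\ge c(\sqrt{s_k}+g_k)$ and $\alpha_k\ge c\bar f_k$ for all $k$. If $\bar f_k\le\varepsilon_0$, then also $\alpha_k\ge cR_k$.

(b) Every admissible iteration satisfies $f_{k+1}\le\bar f_k-c\alpha_k^2$ and $\alpha_k\le C(R_k+\phi_k)\le C\bar f_k^{1/2}$.

*Proof.* The first bound in (a) is clear if $\alpha_k=1$, because $s_k$ and $g_k$ are bounded. Otherwise $a=\alpha_k/\delta$ violates (3), and Lemma 1(a) gives $Ca^2>s_k+(1-\gamma_1)ag_k$, which proves the bound. The other two follow from $g_k\ge f_k$ and Lemma 2(c).

The first claim in (b) follows from $\|d^k\|\ge c$. By convexity, $f_{k+1}\ge f_k-\alpha_kg_k$. Hence $c\alpha_k^2\le s_k+\alpha_kg_k$, so that $\alpha_k\le C(\sqrt{s_k}+g_k)\le C(R_k+\phi_k)$. ∎

By Lemmas 2(c) and 3(b), we may decrease $\varepsilon_0$ so that every admissible iteration satisfies
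$$\alpha_k\le\tfrac12,\qquad\phi_{k+1}\ge e^{-C\alpha_k}\phi_k,\qquad\ell_{k+1}\ge(1-\alpha_k)\ell_k\ge e^{-2\alpha_k}\ell_k.\tag{6}$$
We also take $\varepsilon_0$ so small that Lemma 1(c) applies to all points of $P$ with value at most $\varepsilon_0$. From now on, $\varepsilon_0$ is fixed.

The next lemma describes the price of memory.

**Lemma 4.** For $m\ge2$, NM-FW satisfies $\bar f_{k+m-1}\ge c\bar f_k$ for all $k$. In particular, $N_m(\varepsilon)\ge cm\log(1/\varepsilon)$ for small $\varepsilon$.

*Proof.* We have $\bar f_{k+m-1}\ge\max\{f_k,f_{k+1}\}$. If $f_k\ge\min\{\varepsilon_0,\bar f_k/2\}$, then $f_k\ge c\bar f_k$. Otherwise, Lemmas 2(a) and 3(a) give $\|x^{k+1}-x^k\|^2\ge cs_k\ge c\bar f_k$, and Lemma 1(b) yields $\max\{f_k,f_{k+1}\}\ge c\bar f_k$. Iterating, we obtain $\bar f_{j(m-1)}\ge c^jf(x^0)$, which gives the second claim. ∎

## 3 Complexity analysis in terms of the memory

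The following informal picture guides the proofs. Steps have size about $R_k$. In one window of $m$ iterations, the line search removes a constant fraction of $R_k^2$. Meanwhile $\phi$ decreases by about $mR_k\phi_k$, and this amount is added to $R_k^2$. The two effects balance when $R_k\approx m\phi_k$, which suggests $\phi_k\approx1/(mk)$. In addition, an early window consists of steps of constant size, and these can reduce $\phi$ by a factor exponential in $m$.

### 3.1 An upper bound for every memory length

Steps towards vertices outside $F$ may increase $\phi$, so we account for them separately. For a run of NM-FW and $k\le t$, let
$$A(k,t)=\sum_{k\le i<t}\alpha_i,\qquad B(k,t)=\sum_{k\le i<t,\ v^i\notin F}\alpha_i.$$
The first lemma says that the method can only return close to an old reference value if the steps in between were small in total. The second says that they cannot be too small over a whole window. Both are proved in the Appendix.

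**Lemma 5.** There is a constant $\eta>0$ with the following property. Let $H=\bar f_k\le\varepsilon_0$, $t>k$, and $D=H-f_{t+1}\le\eta H$. Then
$$H\,A(k,t)+B(k,t)^2\le CD,\qquad\phi_j\ge H/2\quad\text{for }k\le j\le t.$$

**Lemma 6.** Let $H=\bar f_k\le\varepsilon_0$ and $\phi_j\ge H/2$ for $k\le j<k+m$. Then
$$A(k,k+m)+m\,B(k,k+m)\ge cm^2H.$$

**Proposition 1.** For all $m$ and $k$, NM-FW satisfies
$$\bar f_{k+2m}\le\bar f_k-c\min\{\bar f_k,\ m^2\bar f_k^{\,2}\}.$$

*Proof.* Let $H=\bar f_k$, $t\ge k+m$ and $D=H-f_{t+1}$. It suffices to show $D\ge c\min\{H,m^2H^2\}$.

Suppose first that $H>\varepsilon_0$. If $f_t\ge\varepsilon_0/2$, then $D\ge\gamma_1\alpha_tg_t\ge c$ by Lemma 3(a). Otherwise $\|d^t\|\ge c$, and (3) and Lemma 3(a) give
$$D\ge H-\bar f_t+cs_t\ge c(H-f_t)\ge c\varepsilon_0/2.$$
Since $H\le f(x^0)$, we have $D\ge cH$ in both cases.

Now let $H\le\varepsilon_0$. We may assume $D\le\eta H$. Lemmas 5 and 6 then give
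$$cm^2H\le A(k,t)+mB(k,t)\le CD/H+Cm\sqrt D.$$
One of the two terms on the right is at least half the left-hand side. Either way, $D\ge cm^2H^2$. ∎

**Theorem 1.** For all $m\ge1$ and small $\varepsilon$,
$$N_m(\varepsilon)\le C\Big(m\log\frac1\varepsilon+\frac1{m\varepsilon}\Big).$$

*Proof.* By Proposition 1, for every $H>0$,
$$\#\{k:H/2<\bar f_k\le H\}\le C\Big(m+\frac1{mH}\Big).\tag{7}$$
Sum this over $H=2^i\varepsilon$ for $1\le i\le\lceil\log_2(f(x^0)/\varepsilon)\rceil$. ∎

### 3.2 A matching lower bound for short memories

The next two results hold for arbitrary admissible iterations, so they do not depend on how the stepsizes are found.

**Lemma 7.** If all iterations from $k$ on are admissible, then for all $t\ge k$,
$$\sum_{k\le j<t}\alpha_j\le Cm\Big(R_k+\sum_{k\le j<t}\phi_j\Big).$$

The proof is given in the Appendix.

**Proposition 2.** Suppose that all iterations from $k_1$ on are admissible and that $\bar f_{k_1}\le m^{-2}$. Then, for all $t\ge\max\{k_1,1\}$,
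$$f_t\ge c\min\Big\{\ell_{k_1}^2,\ \frac1{mt}\Big\}.$$

*Proof.* As $f_t\ge\phi_t$, we may assume $\phi_t\le1/(mt)$. Let $k\ge k_1$ be the smallest index such that $\phi_j\le1/(mt)$ for all $k\le j\le t$. Since $R_k\le1/m$, Lemma 7 gives $\sum_{k\le j<t}\alpha_j\le C$.

If $k=k_1$, then (6) yields $\ell_t\ge c\ell_{k_1}$, and we apply Lemma 1(b). Otherwise, (6) yields $f_t\ge\phi_t\ge c\phi_{k-1}>c/(mt)$. ∎

**Theorem 2.** Under Assumption 2, NM-FW satisfies
$$f_t\ge\min\Big\{e^{-Cm},\ \frac c{mt}\Big\}\quad\text{for all }m,t\ge1.$$
Consequently, there is a constant $c_0>0$ such that, for small $\varepsilon$ and $m\le c_0\log(1/\varepsilon)$,
$$N_m(\varepsilon)\asymp\frac1{m\varepsilon}.$$

*Proof.* Let $k_0=N_m(\varepsilon_0)$ and $k_1=N_m(\min\{\varepsilon_0,m^{-2}\})$. By (7), each dyadic range of reference values met before $k_1$ lasts at most $Cm$ iterations. Hence
$$k_0\le Cm,\qquad\sum_{k<k_1}\bar f_k^{1/2}\le Cm.\tag{8}$$

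We claim that $\ell_{k+1}\ge c\ell_k$ for all $k$. If $v^k\notin F$, this follows from $\ell_{k+1}\ge\min\{\ell_k,1\}$. If $v^k\in F$, then $\ell_{k+1}=(1-\alpha_k)\ell_k$, and Assumption 2 gives
$$(1-\alpha_k)\|d^k\|=\|x^{k+1}-v^k\|\ge\operatorname{dist}(v^k,\mathcal L)\ge c.$$

We use this claim for $k<k_0$, and (6) with Lemma 3(b) for $k_0\le k<k_1$. Since $\ell_0>0$, (8) yields $\ell_t\ge e^{-Cm}$ for all $t\le k_1$. The first assertion now follows from Lemma 1(b) for $t\le k_1$, and from Proposition 2 for $t>k_1$.

If $c_0$ is small enough, then $m\le c_0\log(1/\varepsilon)$ implies $\varepsilon<e^{-Cm}$, so $N_m(\varepsilon)\ge c/(m\varepsilon)$. In this range $m\log(1/\varepsilon)\le C/(m\varepsilon)$, and Theorem 1 gives the upper bound. ∎

### 3.3 The optimal memory length

**Theorem 3.** Suppose that strict complementarity holds. There is a constant $C_0$ such that, for small $\varepsilon$ and $m\ge C_0\log(1/\varepsilon)$,
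$$N_m(\varepsilon)\asymp m\log\frac1\varepsilon.$$
If Assumption 2 holds as well, then
$$\min_{m\ge1}N_m(\varepsilon)\asymp\log^2\frac1\varepsilon,$$
and every minimizing $m$ satisfies $m\asymp\log(1/\varepsilon)$.

*Proof.* The lower bound in the first assertion is Lemma 4. For the upper bound, let $k_0=N_m(\varepsilon_0)$, so that $1\le k_0\le Cm$ by (7). For $j\ge k_0$ we have $v^j\in G=F$, and Lemma 2(d) gives $\phi_{j+1}\le(1-\alpha_j)\phi_j$.

For $k_0\le j\le k_0+m-2$, Lemma 4 gives $\bar f_j\ge c\bar f_{k_0-1}\ge c\varepsilon_0$. By Lemma 3(a), these $m-1$ steps all have size at least $c$. If $C_0$ is large enough, we obtain
$$\phi_j\le(1-c)^{m-1}\le\varepsilon/2\quad\text{for all }j\ge k_0+m-1.$$
For these $j$, Lemma 3 gives $f_{j+1}\le\bar f_j-cR_j^2\le(1-c)\bar f_j+c\varepsilon/2$. Therefore
$$\bar f_{j+m}-\varepsilon/2\le(1-c)(\bar f_j-\varepsilon/2),$$
and $C\log(1/\varepsilon)$ further windows suffice.

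Taking $m=\lceil C_0\log(1/\varepsilon)\rceil$ shows that the minimum is at most $C\log^2(1/\varepsilon)$. By Theorem 2, memories $m\le c_0\log(1/\varepsilon)$ need at least $c/(\varepsilon\log(1/\varepsilon))$ iterations, which is more for small $\varepsilon$. By Lemma 4, all other memories need at least $cm\log(1/\varepsilon)$ iterations. Both remaining claims follow. ∎

If the number of iterations is fixed in advance, a good memory can be chosen without knowing any constant.

**Corollary 1.** For large $k$, running $k$ iterations with $m=\lceil\sqrt k\rceil$ gives $\bar f_k\le Ck^{-3/2}$. Under strict complementarity it gives $\bar f_k\le e^{-c\sqrt k}$.

*Proof.* Apply Theorem 1 with $\varepsilon=C'k^{-3/2}$ for a large constant $C'$, and Theorem 3 with $\varepsilon=e^{-c'\sqrt k}$ for a small constant $c'$. In both cases $N_m(\varepsilon)\le k$. ∎

### 3.4 An instance without strict complementarity

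The next example shows that Theorem 1 cannot be improved, and that Theorem 3 needs its hypothesis.

**Proposition 3.** Let $P=\operatorname{conv}\{(\pm1,0),(\pm2,1)\}$, $f(x)=\|x\|^2$ and $x^0=(0,\frac12)$. For all $m\ge2$ and small $\varepsilon$,
$$N_m(\varepsilon)\asymp m\log\frac1\varepsilon+\frac1{m\varepsilon}.$$

*Proof.* Assumptions 1 and 2 hold with $x^\star=0$, $F=[-1,1]\times\{0\}$ and $G=P$. We have $E(x)=x_1^2$, and we take $\ell(x)=x_2$. Step 1 can choose a vertex of $F$ only if $|x_1|\le x_2$.

Let $k=N_m(\min\{\varepsilon_0,m^{-2}\})$. Lemma 4 gives $\bar f_k\ge c/m^2$. We claim that
$$\max\{\ell_k,\ell_{k+1},\ell_{k+2}\}\ge c/m.$$
This is clear if $\ell_k^2=\phi_k\ge\bar f_k/2$. Otherwise $\alpha_k\ge cR_k\ge c/m$. We may then assume $\ell_k<\alpha_k/3$. We may also assume $v^k\in F$, since otherwise $\ell_{k+1}\ge\alpha_k$. It follows that $|x^k_1|<\alpha_k/3$ and
$$|x_1^{k+1}|\ge2\alpha_k/3>x_2^{k+1}.$$
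Hence $v^{k+1}\notin F$, and $\ell_{k+2}\ge\alpha_{k+1}\ge c\sqrt{E_{k+1}}\ge c/m$. This proves the claim.

Proposition 2 now gives $f_t\ge c\min\{m^{-2},1/(mt)\}$ for all $t\ge k+2$. If $\varepsilon<c'm^{-2}$ with a small constant $c'$, we take $t=N_m(\varepsilon)+2$ and obtain $N_m(\varepsilon)\ge c/(m\varepsilon)$. Otherwise $1/(m\varepsilon)\le m/c'$. Lemma 4 and Theorem 1 complete the proof. ∎

## 4 Consequences for mean-risk optimization

We first check Assumption 1 for Problem (2). As in [4], let $f(x^0)<f(0)$, so that $\mathcal L$ avoids the origin. Suppose that $h'$ is locally Lipschitz and that $x^\star$ is not a vertex. Suppose also that $h$ is twice continuously differentiable near $r=\sqrt{x^{\star\top}Qx^\star}$, with $h'(r)>0$. Setting $a=Qx^\star/r$, we have
$$\nabla^2f(x^\star)=\frac{h'(r)}r\,(Q-aa^\top)+h''(r)\,aa^\top.$$
The first term is positive semidefinite with kernel $\mathbb Rx^\star$. Hence (4) holds in each of the following cases.

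- If $h''(r)>0$, the Hessian is positive definite. This covers $h(t)=\Omega t^2$, and the exponential function of [4] when $r$ exceeds its threshold.
- If $\nabla f(x^\star)^\top x^\star<0$, that is, if the budget constraint has a positive multiplier, then $x^\star\notin W$. This covers $h(t)=\Omega t$, where homogeneity gives $\nabla f(x^\star)^\top x^\star=f(x^\star)<0$.

NM-MFW also considers an away-step. Its away vertex $z$ maximizes $\nabla f(x^k)^\top z$ over the origin and all unit vectors $e_i$ with $x^k_i>0$. Let $\lambda$ be the barycentric coordinate of $x^k$ at $z$. The direction $x^k-z$ is used if it is at least as steep as the toward-direction and $\lambda/(1-\lambda)>\beta$, where $\beta>0$ is a fixed safeguard.

**Theorem 4.** Consider NM-MFW on Problem (2), with $\gamma_2>0$ and under Assumption 1.

(a) Suppose that $\nabla f(x^\star)^\top x^\star<0$, that $x^0$ is sufficiently close to $x^\star$, and that backtracking starts from the maximal stepsize. Then NM-MFW coincides with NM-FW, so Theorems 1–3 apply to it.

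(b) Allow arbitrary initial trial stepsizes. If $x^k\to x^\star$ and infinitely many iterates lie outside $F$, then
$$\liminf_{k\to\infty}\ mk\,\big(f(x^k)-f(x^\star)\big)\ge c.$$
If $x^0\notin F$ is sufficiently close to $x^\star$, then all iterates lie outside $F$.

*Proof.* Near $x^\star$, every vertex outside $F$ has barycentric coordinate at most $\beta/(1+\beta)$. There, away-steps can only be taken from vertices of $F$, so all directions are admissible. By Lemma 1(b), the set $\mathcal L$ lies in any given neighborhood of $x^\star$ once $x^0$ is close enough to $x^\star$.

In case (a), we have $\nabla f(x)^\top z<0$ for all $z\in F$ and all $x$ near $x^\star$. The origin is always a candidate, so the away vertex does not belong to $F$. Hence no away-step is taken.

In case (b), all sufficiently late iterations are admissible. We apply Proposition 2 with a large index $k_1$ for which $\ell_{k_1}>0$. Finally, if $x^0$ is close to $x^\star$, then $\mathcal L$ contains no vertex, so toward-steps have size less than one. Neither they nor away-steps from vertices of $F$ can make a positive $\ell_k$ vanish. ∎

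The safeguard can thus prevent linear convergence, even from an excellent warmstart. In the setting of (a) and under strict complementarity, a logarithmic memory compensates for this up to a logarithmic factor.

This also holds for the dual bound $f(x^k)-g_k$ used for pruning in [4], because $g_k\le C\sqrt{f(x^k)-f(x^\star)}$ near $x^\star$ by Lemma 2(c). By Lemma 3(a), each iteration before $N_m(\varepsilon)$ tests only $O(\log(1/\varepsilon))$ stepsizes.

## 5 Conclusions

We determined the effect of the line search memory on a zigzagging Frank-Wolfe method. A short memory $m$ gains a factor of order $m$. Under strict complementarity, the complexity becomes polylogarithmic at $m\asymp\log(1/\varepsilon)$, and it grows linearly with $m$ beyond that point.

The constants depend on the instance, as they must in view of the sparsity lower bound in [14]. Without strict complementarity, our proof gives a constant that is exponential in the number of vertices of $G$ outside $F$. We have not located the threshold between $c_0\log(1/\varepsilon)$ and $C_0\log(1/\varepsilon)$, and the analysis does not cover $\gamma_2=0$. The effect of longer memories on branch-and-bound running times remains to be tested.

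## 6 Appendix

**Proof of Lemma 2.** Choose a ball $U$ around $x^\star$ on which the gradient is Lipschitz, (4) holds, and $P$ coincides with $x^\star+\operatorname{cone}(P-x^\star)$. By Lemma 1(b), the point $x$ is as close to $x^\star$ as we wish if $\varepsilon_0$ is small. Part (a) follows because $V$ is finite, the gradient is continuous, and $x^\star\notin V$.

For (b), let
$$\rho=\nabla f(x)^\top(x^\star-v)=\max_{z\in G}\nabla f(x)^\top(x^\star-z).$$
Then $0\le\rho\le C\|x-x^\star\|$. Since $G$ is a polytope, $G-x^\star$ contains all sufficiently short vectors of $K$. Therefore
$$-\nabla f(x)^\top u\le C\rho\|u\|\quad\text{for all }u\in K.\tag{9}$$
By (4), for $u\in K$ with $x+u\in U$,
$$f(x+u)\ge f(x)-C\rho\|u\|+\tfrac\sigma2\|u\|^2.$$
The closed convex set $\{u\in K:f(x+u)\le f(x)\}$ contains $0$, so for small $\varepsilon_0$ it lies in the ball of radius $C\rho$. The infimum is thus attained at some $y=x+u\in U$ with $\|u\|\le C\rho$, and $E(x)\le C\rho^2$. Testing the vector $\theta\rho(v-x^\star)\in K$ with a small constant $\theta>0$ gives $E(x)\ge c\rho^2$. Hence
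$$\rho\asymp\sqrt{E(x)}.$$
As $y-x^\star\in\operatorname{cone}(P-x^\star)$, we have $y\in P$. The relations $q^\top u=0$ and $q^\top w\ge0$ are the optimality conditions for minimizing over the cone $K$. For every $x'$ and every $u'\in K$ they give
$$f(x'+u')\ge f(y)+q^\top(x'+u'-y)\ge\phi(x)+q^\top(x'-x),$$
so $q$ is a subgradient of $\phi$ at $x$.

For (c), convexity and Lemma 1(b) show that, for $z\in P\cap U$,
$$f(z)\le\nabla f(z)^\top(z-x^\star)\le\nabla f(x^\star)^\top(z-x^\star)+C\|z-x^\star\|^2\le Cf(z).\tag{10}$$
For the toward-direction we obtain
$$-\nabla f(x)^\top d=\rho+\nabla f(x)^\top(x-x^\star)\asymp\sqrt{E(x)}+f(x)\asymp\sqrt{E(x)}+\phi(x).$$
For an admissible away-direction, the left-hand side is at least as large by definition, and it is at most $C\rho$ by (5), (9) and (10). Next, (10) with $z=y$ and $q^\top u=0$ give
$$\phi(x)\le q^\top(x-x^\star)=q^\top(y-x^\star)\le C\phi(x).\tag{11}$$
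Every admissible $d$ lies in $K+(x-x^\star)$ or in $K-(x-x^\star)$. Thus $q^\top d\ge-C\phi(x)$, and the subgradient inequality completes (c).

For (d), suppose first that $v\in F$. By (5), the function $\phi$ is invariant under translations along $v-x^\star$, so
$$\phi(x+\alpha d)=\phi\big((1-\alpha)x+\alpha x^\star\big)\le(1-\alpha)\phi(x).$$
In general, adding $(1-\alpha)u\in K$ and using Lemma 1(a) and (11), we get
$$\phi(x+\alpha d)\le f\big(y+\alpha(v-y)\big)\le(1-\alpha)\phi(x)+\alpha\,q^\top(v-x^\star)+C\alpha^2.$$
Since $\nabla f(x)^\top(v-x^\star)\le0$, we have $q^\top(v-x^\star)\le C\|u\|\le C\sqrt{E(x)}$. ∎

**Proof of Lemma 5.** We argue backwards from $t$. By Lemma 3,
$$D\ge H-\bar f_t+cR_t^2\ge c(H-\phi_t).$$
Let $y$ and $q$ be associated with $x^t$ as in Lemma 2(b). Then $\|x^t-y\|\le C\sqrt D$. Define the affine function
$$X(x)=H-f(y)-q^\top(x-y),$$
and write $X_j=X(x^j)$. By Lemma 2(b),
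$$X_t=H-\phi_t\le CD,\qquad X_j\ge H-\phi_j.\tag{12}$$
For $j\ge k$, the number $X_j$ is a sum of two non-negative terms:
$$X_j=(H-f_j)+\big(f_j-f(y)-q^\top(x^j-y)\big).\tag{13}$$
Let $\tau_i=q^\top(v^i-x^\star)\ge0$. By (5), we have $\tau_i=0$ if $v^i\in F$. Convexity gives $X(x^\star)\ge H$, and hence
$$X_{i+1}\ge(1-\alpha_i)X_i+\alpha_i(H-\tau_i).\tag{14}$$

For $k\le j\le t$, write $A_j=A(j,t)$, $B_j=B(j,t)$, and
$$\omega_j=\sqrt{D+X_j+HA_j},\qquad\nu_j=\max\{\sqrt D,\tau_j,\dots,\tau_{t-1}\}.$$
Call $j$ *good* if $A_j\le1$ and $X_i\le H/2$ for all $j\le i\le t$. We claim that there is a constant $C_1\ge1$, independent of $\eta$, such that every good $j$ satisfies
$$\omega_j+B_j\le C_1\nu_j,\qquad\text{and}\qquad\alpha_{j-1}+\tau_{j-1}\le C_1\nu_j\ \text{ if }j>k.\tag{15}$$

The vectors $y-x^t$ and $v^i-x^\star$ lie in $W$, and $\|x^i-x^\star\|\le C\sqrt H$. Using $A_j\le1$, we get
$$\operatorname{dist}(x^j-y,W)\le C\sqrt H\,A_j\le C\omega_j.$$
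Lemma 1(c) and (13) then give $\|x^j-y\|\le C\omega_j$. Summing the identities $\alpha_i\ell(v^i)=\ell_{i+1}-\ell_i+\alpha_i\ell_i$ yields
$$B_j\le\ell_t-\ell_j+C\sqrt H\,A_j\le C\omega_j.$$
Summing (14) yields
$$X_j+\tfrac12HA_j\le X_t+B_j\nu_j.$$
Thus $\omega_j^2\le CD+C\omega_j\nu_j\le C\omega_j\nu_j$, which proves the first part of (15).

If $j>k$, then Lemma 3(b) and (13) give $c\alpha_{j-1}^2\le H-f_j\le\omega_j^2$. Hence $\|x^{j-1}-y\|\le C\omega_j$. By the choice of $v^{j-1}$,
$$\tau_{j-1}\le\big(q-\nabla f(x^{j-1})\big)^\top(v^{j-1}-x^\star)\le C\omega_j.$$
This proves the second part of (15).

For small $\eta$, the index $t$ is good by (12). Suppose that $j>k$ is good. Then so is every $i$ with $j\le i\le t$, and (15) gives $\nu_{i-1}\le C_1\nu_i$. Since $\tau_i$ depends only on the vertex $v^i$, the chain $\nu_t\le\nu_{t-1}\le\dots\le\nu_{j-1}$ has at most $p$ strict increases, where $p$ is the number of vertices of $G$ outside $F$. Consequently,
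$$\nu_{j-1}\le C_1^{\,p}\sqrt D.\tag{16}$$
From (6) and (14)–(16) we deduce
$$X_{j-1}\le2(X_j+\alpha_{j-1}\tau_{j-1})\le C\eta H,\qquad A_{j-1}\le\omega_j^2/H+\tfrac12\le C\eta+\tfrac12,$$
with $C$ independent of $j$ and $\eta$. For a sufficiently small constant $\eta$, the index $j-1$ is therefore good.

By induction, $k$ is good and $\nu_k\le C\sqrt D$. The first assertion follows from (15), and the second from (12). ∎

**Proof of Lemma 6.** For $k\le j<k+m$, let
$$Y_j=\Big(H^2+\max_{k\le i\le j}\phi_i-\phi_j\Big)^{1/2}\ge H.$$
The indices $k,\dots,j$ all lie in the window at iteration $j$, so $\bar f_j\ge\max_{k\le i\le j}\phi_i\ge H/2$. Lemma 3(a) gives
$$\alpha_j\ge cY_j\ge cH.$$
For $k\le j<k+m-1$, we have $Y_{j+1}^2\ge Y_j^2+\phi_j-\phi_{j+1}$.

If $v^j\in F$, Lemma 2(d) gives $\phi_j-\phi_{j+1}\ge\alpha_jH/2\ge3c_1Y_jH$ for a constant $c_1\in(0,1]$. Since $Y_j\ge H$, it follows that $Y_{j+1}\ge Y_j+c_1H$.

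If $v^j\notin F$, Lemma 2(d) and $\sqrt{E_j}\le R_j\le C\alpha_j$ give $\phi_{j+1}-\phi_j\le C\alpha_j^2$. Thus $Y_{j+1}\ge Y_j-C\alpha_j$. As $H\le C\alpha_j$, we also have $Y_{j+1}\ge Y_j+c_1H-C\alpha_j$ with a larger constant.

Starting from $Y_k=H$, we obtain
$$C\alpha_j\ge Y_j\ge c_1(j-k+1)H-C\,B(k,k+m).$$
Summing over $k\le j<k+m$ proves the lemma. ∎

**Proof of Lemma 7.** By Lemmas 2(c) and 3(b), we have $\phi_j-\phi_{j+1}\le C(R_j+\phi_j)\phi_j$. Hence, for a constant $C_1\ge1$,
$$R_{j+1}^2+\bar f_j-\bar f_{j+1}=R_j^2+\phi_j-\phi_{j+1}\le(R_j+C_1\phi_j)^2.$$
In particular, $R_{j+1}\le R_j+C_1\phi_j$. The numbers $w_j=R_j-R_{j+1}+2C_1\phi_j$ therefore satisfy
$$C_1\phi_j\le w_j,\qquad|R_{j+1}-R_j|\le w_j,\qquad\bar f_j-\bar f_{j+1}\le2(R_j+w_j)w_j.\tag{17}$$
With $Z=R_k+2C_1\sum_{k\le j<t}\phi_j$, we have
$$\sum_{k\le j<t}w_j\le Z,\qquad\alpha_j\le CZ\quad\text{for }k\le j<t.\tag{18}$$
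Let $T_j=w_j+\dots+w_{j+m-1}$. We will show that
$$c\alpha_j\le\sqrt{E_j}-\sqrt{E_{j+1}}+CT_j\quad\text{for all }j\ge k.\tag{19}$$

Lemma 1(a) gives $f_{j+1}\le f_j-\alpha_jg_j+C_2\alpha_j^2$ for a constant $C_2$. Call step $j$ *short* if $\alpha_j\le g_j/(2C_2)$, and *long* otherwise.

A short step satisfies $f_{j+1}\le f_j-\alpha_jg_j/2$. By Lemma 2(c), with $a=\sqrt{E_j}+C_3\phi_j>0$ and a sufficiently large constant $C_3$,
$$E_{j+1}\le E_j+C\alpha_j\phi_j-\tfrac12\alpha_jg_j\le a^2-c\alpha_ja.$$
Thus $\sqrt{E_{j+1}}\le a-c\alpha_j/2$, which implies (19).

A long step satisfies $E_j\le C\alpha_j^2$ and $\bar f_j-f_{j+1}\ge\max\{c\alpha_j^2,\ s_j-C_2\alpha_j^2\}$. Together these give
$$f_{j+1}\le\bar f_j-cR_j^2.\tag{20}$$
We claim that $R_j\le CT_j$ for every long step $j$. We may assume $T_j<R_j/2$. By (17), we then have $R_j/2\le R_i\le3R_j/2$ for $j\le i<j+m$. Step $j$ is long, every long step obeys (20), and short steps decrease $f$. By induction, $f_{i+1}\le\bar f_j-cR_j^2$ for all these $i$. Using (17) again,
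$$cR_j^2\le\bar f_j-\bar f_{j+m}\le4R_jT_j,$$
which proves the claim. It follows that $\alpha_j\le CT_j$ and $\sqrt{E_{j+1}}\le R_{j+1}\le CT_j$. So (19) also holds for long steps.

Finally, we sum (19) over $k\le j\le t-m$. Each $w_i$ occurs in at most $m$ of the sums $T_j$, so by (18) these stepsizes add up to at most $C(\sqrt{E_k}+mZ)\le CmZ$. Fewer than $m$ steps remain, and each has size at most $CZ$. ∎
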